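# LESS WORK FOR THE LEMKE COMPLEMENTARITY ALGORITHM: A SHORT PROOF OF EVERS' THEOREM

Claude

*Autonomous unpublished manuscript*

For a linear complementarity problem whose matrix is a symmetric positive semi-definite matrix plus a co-positive matrix, Evers gave a system of linear inequalities whose solvability prevents Lemke's algorithm from ending on a ray. We prove his theorem, under the same hypotheses, by taking one inner product and completing a square. The calculation gives an explicit inequality valid at every almost-complementary solution. Co-positive-plus matrices and concave quadratic programs serve as illustrations.

*Key words*: Linear Complementarity, Lemke's Algorithm, Co-positive Matrices.

## 1. Introduction

Given a real $n\times n$-matrix $A$ and a vector $c\in\mathbf R^n$, the linear complementarity problem asks for $z,w\in\mathbf R^n$ with

$$Az-w=c,\qquad z,w\ge 0,\qquad \langle z,w\rangle=0. \tag{1}$$

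Vector inequalities are componentwise, and a prime denotes transposition. We write $A=M+N$, where $M$ is symmetric and $N$ is *co-positive*, meaning that $\langle z,Nz\rangle\ge0$ for all $z\ge0$. The matrix $N$ need not be symmetric.

Lemke's algorithm [6] fixes a vector $h$ with positive components and works with the enlarged system

$$(M+N)z+\theta h-w=c,\qquad z,w,\theta\ge0,\qquad \langle z,w\rangle=0, \tag{2}$$

where $\theta$ is a scalar. The solutions of (2) are called almost-complementary solutions, or *ac-solutions*. Those with $\theta=0$ solve (1).

If $c\le0$, then $z=0$, $w=-c$ solves (1) at once. Otherwise the algorithm, run with the lexicographic anti-cycling rule, stops after finitely many pivots. It then has either a solution of (1) or a ray of ac-solutions

$$\{(z^*,w^*,\theta^*)+\lambda(\underline z,\underline w,\underline\theta)\mid\lambda\ge0\},\qquad \theta^*>0,\quad \underline z\ne0 \tag{3}$$

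(see [1, Section 4.4]). We use this standard fact only to pass from the absence of such rays to the success of the algorithm.

The main theorem of Evers [3] is a sufficient condition for the absence of rays (3). We prove it by exhibiting a function that is bounded above on all ac-solutions, but would tend to $+\infty$ along any such ray. The proof uses no cited result.

## 2. The main theorem

**Theorem 2.0** (Evers [3]). *Let $M$ be symmetric positive semi-definite, $N$ co-positive and $h>0$. Suppose that $Mx-N'y\ge c$ for some $x\in\mathbf R^n$ and $y\in\mathbf R^n_+$. Then (2) has no ray of ac-solutions of the form (3).*

By the fact recalled in Section 1, this gives:

**Corollary 2.1** (Evers [3]). *Under the same hypotheses, Lemke's algorithm with the lexicographic rule finds a solution of (1).*

The theorem comes from a single estimate.

**Proposition 2.2.** *Under the hypotheses of Theorem 2.0, put $a:=\frac12(x+y)$. Then every ac-solution $(z,w,\theta)$ satisfies*

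$$\theta\,\langle z-y,h\rangle\ \le\ K:=\langle a,Ma\rangle-\langle y,c\rangle .$$

**Proof.** Take the inner product of the equation in (2) with $z-y$. Since $\langle z-y,w\rangle=-\langle y,w\rangle\le0$, we get

$$
\begin{aligned}
\theta\,\langle z-y,h\rangle
&\le\langle z-y,\;c-Nz-Mz\rangle\\
&=\langle z,\,c+N'y\rangle-\langle z,Nz\rangle+\langle y-z,Mz\rangle-\langle y,c\rangle\\
&\le\langle x+y-z,\,Mz\rangle-\langle y,c\rangle\\
&=K-\langle z-a,\,M(z-a)\rangle .
\end{aligned}\tag{4}
$$

The third line uses $\langle z,c+N'y\rangle\le\langle z,Mx\rangle=\langle x,Mz\rangle$ and $\langle z,Nz\rangle\ge0$, both valid because $z\ge0$. The last line is at most $K$, as $M$ is positive semi-definite. ∎

**Proof of Theorem 2.0.** A ray (3) stays non-negative, so $\underline z\ge0$ and $\underline\theta\ge0$. Along it, therefore, $\theta\ge\theta^*>0$, while $\langle z-y,h\rangle\to+\infty$ because $\underline z\ne0$ and $h>0$. The product $\theta\langle z-y,h\rangle$ thus eventually exceeds $K$, contrary to Proposition 2.2. ∎

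For comparison, the proof in [3] studies the direction of the ray in two stages. The first extracts a homogeneous system and four orthogonality relations from (3), and deduces in turn $\underline\theta=0$, $\langle\underline z,A\underline z\rangle=0$, $A\underline z\ge0$ and $\langle c,\underline z\rangle>0$. The second shows that $M\underline z=0$ and $N\underline z\ge0$, and then that these relations are incompatible with the existence of $x,y$. This kind of ray analysis goes back to Lemke [6]. It also underlies the textbook termination theorem for co-positive matrices [1, Section 4.4], which can be quoted in place of the first stage to obtain Corollary 2.1.

The proof above needs neither stage. It works at one ac-solution at a time, and uses each of co-positivity, semi-definiteness and the inequality $Mx-N'y\ge c$ once. It also excludes more than rays: on any set of ac-solutions with $\theta\ge\varepsilon>0$, the vector $z$ is bounded, with

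$$\langle z,h\rangle\le\langle y,h\rangle+\max(K,0)/\varepsilon .$$

The method has two precedents. Pairing with $z-y$ for a fixed $y\ge0$ is the usual device behind coercivity conditions for variational inequalities and nonlinear complementarity problems; see Hartman and Stampacchia [4] and Moré [7]. Also, Eaves [2] showed that Lemke's algorithm can be used to solve (1) whenever $\langle z,Az-c\rangle$ is bounded below on $\mathbf R^n_+$. The observation made here is that Evers' condition bounds the shifted function $\langle z-y,Az-c\rangle$ from below on $\mathbf R^n_+$, and that this alone proves his theorem.

## 3. Co-positive-plus matrices

A co-positive matrix $B$ is *co-positive-plus* if $d\ge0$ and $\langle d,Bd\rangle=0$ imply $(B+B')d=0$. Jones [5] obtained a termination result covering both Evers' condition and co-positive-plus matrices. (I know [5] only from its abstract and have not compared its proof with the one above.) The calculation (4) also covers both cases.

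**Proposition 3.1.** *Theorem 2.0 remains true if the symmetric matrix $M$ is assumed co-positive-plus instead of positive semi-definite.*

**Proof.** The only property of $M$ used in (4) is symmetry. Along a ray (3), the left side of (4) tends to $+\infty$ as before, and $\underline z\ge0$. If $\langle\underline z,M\underline z\rangle>0$, the last line of (4) tends to $-\infty$. Otherwise $M\underline z=0$, and that line is constant. Both cases contradict (4). ∎

In particular, let $A$ be co-positive-plus, with $Ay\ge c$ for some $y\ge0$. Choose $M:=\frac12(A+A')$, $N:=\frac12(A-A')$ and $x:=y$. Then $M$ is co-positive-plus, $N$ is skew-symmetric and hence co-positive, and $Mx-N'y=Ay\ge c$. We recover Lemke's result [6] that the algorithm solves every feasible problem with a co-positive-plus matrix.

## 4. Concave quadratic programming

In quadratic programming the constant $K$ has a simple meaning. Consider maximizing $\langle p,\xi\rangle-\frac12\langle\xi,Q\xi\rangle$ subject to $B\xi\le r$, $\xi\ge0$, with $Q$ symmetric positive semi-definite. As in [3], the optimality conditions take the form (1) with

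$$M:=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad N:=\begin{pmatrix}0&B'\\-B&0\end{pmatrix},\qquad c:=(p,-r).$$

Suppose that $\xi$ is feasible and that $(\eta,u)$ is dual feasible, that is, $Q\eta+B'u\ge p$ and $u\ge0$. Then $x:=(\eta,0)$ and $y:=(\xi,u)$ satisfy $Mx-N'y=(Q\eta+B'u,\,-B\xi)\ge c$. Proposition 2.2 therefore holds with

$$K=\Big(\langle r,u\rangle+\tfrac12\langle\eta,Q\eta\rangle\Big)-\Big(\langle p,\xi\rangle-\tfrac12\langle\xi,Q\xi\rangle\Big)-\tfrac14\langle\xi-\eta,\,Q(\xi-\eta)\rangle .$$

The two brackets are the dual and primal objective values. So along the whole path of the algorithm, $\theta\langle z-y,h\rangle$ is at most the duality gap of the chosen feasible pair.

## References

[1] R.W. Cottle, J.-S. Pang and R.E. Stone, *The linear complementarity problem* (Academic Press, Boston, 1992).

[2] B.C. Eaves, "The linear complementarity problem", *Management Science* 17 (1971) 612–634.

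[3] J.J.M. Evers, "More with the Lemke complementarity algorithm", *Mathematical Programming* 15 (1978) 214–219.

[4] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115 (1966) 271–310.

[5] P.C. Jones, "Even more with the Lemke complementarity algorithm", *Mathematical Programming* 34 (1986) 239–242.

[6] C.E. Lemke, "Bimatrix equilibrium points and mathematical programming", *Management Science* 11 (1965) 681–689.

[7] J.J. Moré, "Coercivity conditions in nonlinear complementarity problems", *SIAM Review* 16 (1974) 1–16.
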